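# ON THE RATE OF REDUCTION OF THE BARRIER PARAMETER IN PROJECTED NEWTON BARRIER METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Gill, Murray, Saunders, Tomlin and Wright suggested that a barrier method might take just one Newton step for each value of the barrier parameter $\mu$. We determine, up to a constant factor, how fast $\mu$ may then tend to zero. Consider a strictly feasible linear program with $n$ variables and a nonempty bounded solution set, and let the linesearch be exact. If $\mu_{k+1}\ge(1-0.3/\sqrt n)\mu_k$, the objective converges to its optimal value from every strictly feasible starting point, with no proximity test and no nondegeneracy assumption. If $0.3$ is replaced by a large constant, then for all large $n$ there is a problem on which the iterates start exactly on the central path and converge to a non-optimal vertex. For sufficiently small reduction factors, a problem with seven variables shows false convergence from an open set of starting points. We also obtain a threshold for the residual test used by Gill et al., sharp in order when the reduction factor is bounded away from zero.

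*Key words:* Linear programming, barrier methods, global convergence, false convergence.

## 1. Introduction

Gill et al. (1986) showed that the projective method of Karmarkar (1984) is a Newton method for the logarithmic barrier function, with a special choice of the barrier parameter $\mu$. They regarded other choices as potentially better, and sought to decrease $\mu$ as fast as progress would allow. One strategy they mention takes a single Newton step for each $\mu$. The strategy they implemented decreases $\mu$ whenever a residual has fallen by a fixed factor. Neither requires the iterates to be near the central path.

The later complexity theory does require this. Short-step methods start near the path, and stay near it by reducing $\mu$ by a fraction of order $1/\sqrt n$ (Gonzaga, 1989; Roos and Vial, 1992; see also Renegar, 1988). Long-step methods make larger reductions, but restore proximity after each one (den Hertog, Roos and Vial, 1992). These analyses do not cover an iteration that keeps reducing $\mu$ while far from the path. The lower bounds of Allamigeon et al. (2018) and Allamigeon, Gaubert and Vandame (2022) likewise concern methods confined to a neighborhood of the path. Curtis, Jiang and Wang (2024) study prescribed sequences of barrier parameters for nonlinear problems, but use gradient-based directions and keep the iterates a prescribed distance from the boundary.

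We therefore ask how fast $\mu$ may be reduced if the only requirement is that the method should solve the problem. One might expect an exact linesearch to make any fixed factor safe, since every step then decreases a convex barrier function. One might also fear that no geometric rate is safe from a bad starting point. Both expectations are wrong: the critical fraction is of order $1/\sqrt n$.

The closest results we know concern the limiting case $\mu=0$, the affine scaling method. It converges if each step goes a fixed fraction, at most $2/3$, of the way to the boundary (Tsuchiya and Muramatsu, 1995). It can converge to a non-optimal vertex for fractions near one (Mascarenhas, 1997; Terlaky and Tsuchiya, 1999). In those examples there is no centering term and no linesearch. The failure found by Wächter and Biegler (2000) involves nonconvex constraints and infeasible iterates.

Section 2 defines the method. Section 3 proves convergence from an arbitrary interior point when $\mu$ is reduced slowly. Section 4 shows that a rate faster by a constant factor can give false convergence, even from the central path. Section 5 gives a small example for large reductions, and Section 6 treats the residual test of Gill et al. Conclusions and open questions appear in Section 7.

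### 1.1. Notation

The norm $\|\cdot\|$ is Euclidean, $e$ is a vector of ones, and $e_j$ is a coordinate vector. Iterates carry superscripts, and $D=\operatorname{diag}(x_j)$. We write $\omega(t)=t-\ln(1+t)$. Note that $\omega(t)/t$ is increasing for $t>0$.

## 2. The one-step barrier method

### 2.1. The Newton direction

We consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{2.1}$$

where $x\in\mathbb R^n$. Throughout, (2.1) is assumed to have a strictly feasible point and a nonempty bounded solution set. Its optimal value is $f^*$. For $\mu>0$, let $x^*(\mu)$ minimize

$$F(x,\mu)=c^Tx-\mu\sum_j\ln x_j$$

subject to $Ax=b$. These points form the *central path*.

Let $P$ be the orthogonal projector onto the null space of $AD$. The projected Newton barrier direction $p$, the dual estimate $\eta$ and the Newton decrement $\lambda$ are given by

$$h=P(e-Dc/\mu),\qquad p=Dh,\qquad \eta=\mu D^{-1}(e-h),\qquad \lambda(x,\mu)=\|h\|. \tag{2.2}$$

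The vector $\eta$ has the form $c-A^T\pi$. Among such vectors it minimizes $\|D\eta-\mu e\|$, and the minimum is $\mu\lambda$. In particular,

$$c^Td/\mu=\sum_j(1-h_j)\,d_j/x_j\quad\text{whenever } Ad=0. \tag{2.3}$$

Taking $d=p$ gives

$$\frac1\mu\,\frac{d}{d\alpha}F(x+\alpha p,\mu)=\sum_jh_j^2\Big(\frac{\alpha}{1+\alpha h_j}-1\Big). \tag{2.4}$$

We use two standard consequences of self-concordance (Nesterov, 2004, Theorems 4.1.12 and 4.1.13). First, the step $\alpha=1/(1+\lambda)$ is strictly feasible and decreases $F$ by at least $\mu\omega(\lambda)$. Second,

$$F(x,\mu)-F(x^*(\mu),\mu)\le\mu\,\omega(-\lambda)\quad\text{if }\lambda<1. \tag{2.5}$$

### 2.2. The iteration

Let $\mu_0\ge\mu_1\ge\cdots$ be positive numbers tending to zero, and put $\sigma_k=1-\mu_{k+1}/\mu_k$. The *one-step method* starts from a strictly feasible $x^0$ and sets $x^{k+1}=x^k+\alpha_kp^k>0$, where $p^k$ is the direction (2.2) at $(x^k,\mu_k)$. With $\lambda_k=\lambda(x^k,\mu_k)$, we require

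$$\Delta_k\equiv\big(F(x^k,\mu_k)-F(x^{k+1},\mu_k)\big)/\mu_k\ \ge\ \omega(\lambda_k). \tag{2.6}$$

An exact linesearch satisfies (2.6).

**Lemma 2.1.** *The components of the iterates are bounded by some $R$. Put $B(x)=\sum_j\ln(R/x_j)$ and $G_k=c^Tx^k+\mu_kB(x^k)$. Then*

$$c^Tx^{k+1}\le G_{k+1}\le G_k-\mu_k\Delta_k. \tag{2.7}$$

*If, for some $\bar\lambda<1$, we have $\min\{\lambda(x^k,\mu_k),\lambda(x^k,\mu_{k-1})\}\le\bar\lambda$ for infinitely many $k$, then $c^Tx^k\to f^*$.*

**Proof.** Since the solution set is bounded, $c-A^T\pi>0$ for some $\pi$, so we may assume that $c>0$. Choose $C_0$ so that

$$\hat B(x)=c^Tx/(2\mu_0)-\sum_j\ln x_j+C_0\ge0\quad\text{for all }x>0.$$

Up to a positive factor and an additive constant, $F(x,\mu_k)$ equals $c^Tx+\hat\mu_k\hat B(x)$, where $\hat\mu_k=\mu_k/(1-\mu_k/(2\mu_0))$ is nonincreasing. Hence $c^Tx^k+\hat\mu_k\hat B(x^k)$ is nonincreasing, and the iterates are bounded. Now (2.7) follows from $B(x^{k+1})\ge0$.

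Suppose that $\lambda(x^k,\mu)\le\bar\lambda$ with $\mu\in\{\mu_k,\mu_{k-1}\}$. By (2.5), $G_k\le c^Tx+\mu B(x)+\mu\omega(-\bar\lambda)$ for every strictly feasible $x$. If this happens infinitely often, then $\lim G_k\le f^*$. □

## 3. Convergence from an arbitrary interior point

### 3.1. Faces on which the objective is constant

Call $f$ a *level* if, for some index set $N$, the set $\{x: Ax=b,\ x_N=0\}$ is nonempty and $c^Tx=f$ on it. There are finitely many levels. The idea of analyzing an iteration near such sets comes from the theory of affine scaling (Tsuchiya, 1991).

**Lemma 3.1.** *For each $\varepsilon>0$ there are $\delta,Q>0$ with the following property. If $x$ is strictly feasible, $\lambda=\lambda(x,\mu)$ and $\mu(1+\lambda)\le\delta$, then there are a level $f$ and an integer $\nu\in[0,n]$ such that*

(a) $\big|(c^Tx-f)/\mu-\nu\big|\le\sqrt n\,\lambda+\varepsilon$;

(b) *at least $\nu$ components of $x$ are at most $Q\mu(1+\lambda)$.*

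**Proof.** Otherwise there is a sequence of pairs $(x,\mu)$ whose $i$th member violates the statement for $\delta=1/i$ and $Q=i$. Along it, $a=\mu(1+\lambda)\to0$. Pass to a subsequence on which every ratio $x_j/a$ has a limit in $[0,\infty]$. Let $N$ index the finite limits and $J$ the infinite ones.

By (2.2), $|\eta_j|\le a/x_j$, so $\eta_J\to0$. Affine sets are closed, so $(c-A^T\bar\pi)_J=0$ for some $\bar\pi$. Similarly, $A_Jx_J\to b$ shows that $b$ is in the range of $A_J$, and hence so is $A_Nx_N$. Define

$$v_N=0,\qquad v_J=x_J+A_J^{+}A_Nx_N,$$

where $A_J^+$ is the pseudoinverse. Then $Av=b$, and $f=c^Tv=b^T\bar\pi$ is a level.

Put $\zeta=D^{-1}(x-v)$. Then $\zeta_N=e$, and $\zeta_J\to0$ because $\|x_N\|=O(a)$. Thus $e^T\zeta\to|N|$, and eventually $\|\zeta\|\le\sqrt n$. By (2.3),

$$(c^Tx-f)/\mu=e^T\zeta-h^T\zeta.$$

Hence (a) and (b) hold with $\nu=|N|$ for large $i$, a contradiction. □

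### 3.2. Recurrence of small decrements

Near a level, Lemma 3.1(a) splits the cost of reducing $\mu$ into two parts. A part of about $\sigma_k\sqrt n\,\lambda$ is recovered by the next Newton step. The part $\sigma_k\nu$ may be much larger, but in the long run it is matched by the growth of $B$ implied by (b). The main difficulty is that $\nu$ changes with $k$.

**Lemma 3.2.** *Let $\bar\lambda>0$. Suppose that $\sigma_k\le\bar\sigma$ for all large $k$, where $\bar\sigma\sqrt n<\omega(\bar\lambda)/\bar\lambda$. Then $\lambda_k<\bar\lambda$ for infinitely many $k$.*

**Proof.** Suppose that $\lambda_k\ge\bar\lambda$ for all large $k$. By (2.6), there are $\varepsilon,\varepsilon'>0$ such that

$$\Delta_k-\bar\sigma(\sqrt n\,\lambda_k+\varepsilon)\ge\varepsilon'\lambda_k \tag{3.1}$$

for large $k$. By (2.7), $G_k$ decreases to a limit $f$ and $\sum\mu_k\Delta_k<\infty$. Thus $\mu_k(1+\lambda_k)\to0$. For large $k$, Lemma 3.1 supplies a level $f_k$ and an integer $\nu_k$, and $c^Tx^k-f_k\to0$.

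There are finitely many levels and $c^Tx^k\le G_k$. So for large $k$, either $f_k=f$, or else $f_k<f$ and $c^Tx^k<f$. In the second case we redefine $\nu_k=0$. In both cases,

$$\gamma_k\equiv(c^Tx^k-f)/\mu_k\le\nu_k+\sqrt n\,\lambda_k+\varepsilon. \tag{3.2}$$

Define

$$\Psi_k=(G_k-f)/\mu_k=\gamma_k+B(x^k),\qquad \Psi_k'=\Psi_k-\Delta_k.$$

By (2.7), $\Psi'_k\ge0$. Also $\Psi'_{k-1}=(1-\sigma_{k-1})\gamma_k+B(x^k)$, so that

$$\Psi_k=\Psi'_{k-1}+\sigma_{k-1}\gamma_k. \tag{3.3}$$

Combining (3.1)–(3.3) and summing from a fixed large index gives

$$0\le\Psi'_k\le O(1)+\sum_{l\le k}\sigma_{l-1}\nu_l-\varepsilon'\sum_{l\le k}\lambda_l. \tag{3.4}$$

In particular, $\sum_{l\le k}\lambda_l=O(k)$.

Let $\bar\nu$ be the largest integer for which $\{k:\nu_k=\bar\nu\}$ has positive upper density. Larger values occur only $o(k)$ times up to index $k$. Since $\sigma_{l-1}\le\ln(\mu_{l-1}/\mu_l)$, (3.4) yields

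$$0\le\Psi'_k\le\bar\nu\ln(1/\mu_k)-\varepsilon'\bar\lambda k+o(k). \tag{3.5}$$

This is impossible if $\bar\nu=0$, so $\bar\nu>0$.

The set $\{k:\lambda_k>\Lambda\}$ has upper density $O(1/\Lambda)$. Hence, for some $\Lambda$, infinitely many $k$ satisfy both $\nu_k=\bar\nu$ and $\lambda_k\le\Lambda$. For these $k$ we have $f_k=f$, and Lemma 3.1 gives

$$\gamma_k=O(1),\qquad B(x^k)\ge\bar\nu\ln(1/\mu_k)-O(1).$$

By (3.3), $\Psi'_{k-1}\ge\bar\nu\ln(1/\mu_{k-1})-O(1)$, which contradicts (3.5). □

The first main result follows from Lemmas 2.1 and 3.2.

**Theorem 3.1.** *Let the one-step method start from any strictly feasible point, with any $\mu_0>0$.*

(i) *If $\sigma_k\le0.3/\sqrt n$ for all large $k$, then $c^Tx^k\to f^*$, and every limit point of the iterates is optimal.*

(ii) *If $\sigma_k\le1/(16\sqrt n)$ for all large $k$, then eventually $\lambda_k\le1/3$, the dual estimates are feasible, and $c^Tx^k-f^*\le(n+\sqrt n/3)\mu_k$.*

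**Proof.** Since $\omega(1)=1-\ln2>0.3$, Lemma 3.2 applies with some $\bar\lambda<1$. Lemma 2.1 then gives (i).

For (ii), note that $3\omega(1/3)>1/16$, so $\lambda_k<1/3$ for arbitrarily large $k$. The usual short-step argument shows that this persists. Suppose $\lambda_k\le1/3$, and let $h^+$ be the vector $h$ at $(x^{k+1},\mu_k)$. By (2.5) and (2.6),

$$\omega(\|h^+\|)\le\frac{F(x^{k+1},\mu_k)-F(x^*(\mu_k),\mu_k)}{\mu_k}\le\omega(-\lambda_k)-\omega(\lambda_k)\le\ln2-\tfrac23<\omega(\tfrac14).$$

At $(x^{k+1},\mu_{k+1})$ we have $h=(h^+-\sigma_kPe)/(1-\sigma_k)$. Hence $\lambda_{k+1}\le(\frac14+\frac1{16})/\frac{15}{16}=\frac13$. Finally, $\lambda\le1/3$ implies $\eta>0$, and the duality gap is $x^T\eta=\mu(n-e^Th)$. □

Thus a short-step method with a linesearch needs no initial centering in order to converge. Theorem 3.1 does not bound the number of iterations taken to reach the neighborhood of the path.

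## 4. False convergence from the central path

We now construct a problem whose feasible region, near a non-optimal vertex, is a cone with an unbounded cross-section. One constraint is repeated many times, a device also used by Deza, Nematollahi and Terlaky (2008). When $\mu$ is multiplied by $\theta$, this constraint makes the linesearch choose $\alpha\approx\theta$ (cf. Wright and Jarre, 1999). On the cross-section, the iteration then resembles Newton's method with the fixed steplength $1/\theta$. The passage from a cone to Newton's method on a cross-section follows Bayer and Lagarias (1991).

Throughout this section $\theta_0\in(0,1)$ is fixed.

### 4.1. The cross-section

Define $u^k\in\mathbb R^{10}$, periodically in $k$, by $u^k_j=(3/2)^{(j+k)\bmod10}$. Given affine functions $\ell_1,\dots,\ell_M$ on $\mathbb R^{10}$, with gradients $a_i$, put

$$\psi(u)=-\sum_i\ln\ell_i(u),\qquad \mathcal N(u)=u-\theta^{-1}\nabla^2\psi(u)^{-1}\nabla\psi(u).$$

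**Lemma 4.1.** *There are an integer $M$, a radius $\rho>0$, and affine functions $\ell_1,\dots,\ell_M$ depending continuously on $\theta\in[\theta_0,1]$, such that:*

(a) *the vectors $a_i$ are nonnegative and span $\mathbb R^{10}$;*

(b) *every $\ell_i$ is positive on the balls $U_k=\{u:\|u-u^k\|\le2\rho\}$;*

(c) *there are continuous maps $\Phi_k$ on $U_{k+1}$ with $\|\Phi_k(\zeta)-u^k\|\le\rho$ and $\mathcal N(\Phi_k(\zeta))=\zeta$.*

**Proof.** Put $V_k=\operatorname{diag}(u^k)$, $d^k=u^{k+1}-u^k$ and $q^k=V_k^{-1}e-\theta V_k^{-2}d^k$. Nine components of $V_kq^k$ equal $1-\theta/2$. The tenth exceeds this by a positive amount less than $3/2$. So $q^k>0$, and for $1\le i\le9$,

$$(q^k)^T(u^{k+i}-u^k)\ge(1-\tfrac\theta2)\big[(10-i)(\tfrac32)^i+i(\tfrac32)^{i-10}-10\big]-\tfrac32\ge\tfrac14,$$

because $(10-i)(3/2)^i\ge13.5$.

For $\delta_0>0$, the ten vectors $\tilde g_{kj}=(q^k+\delta_0(e_j-e/10))/10$ sum to $q^k$. They are independent, since their determinant is a positive multiple of $e^Tq^k$. Fix $\delta_0$ so small that, for all $\theta\in[\theta_0,1]$, they are positive and satisfy $\tilde g_{kj}^T(u^{k+i}-u^k)>0$ for $1\le i\le9$. Setting $g_{kj}=\tilde g_{kj}/(\theta\,\tilde g_{kj}^Td^k)^{1/2}$ gives

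$$\theta\sum_jg_{kj}g_{kj}^Td^k=q^k. \tag{4.1}$$

Let $W$ be a large integer and $\delta=W^{-1/2}$. The functions $\ell_i$ consist of $W$ copies of each coordinate $u_j$, together with the hundred functions $\delta+g_{kj}^T(u-u^k)$. Property (a) is clear.

Substitute $u=u^k+\delta\xi$. Both $\delta^2\nabla\psi$ and $\delta^2\nabla^2\psi$ extend to smooth functions of $(\xi,\delta,\theta)$ near $\xi=0$, $\delta=0$. At $\delta=0$ their values are $-V_k^{-1}e$ and

$$H(\xi)=V_k^{-2}+\sum_j\frac{g_{kj}g_{kj}^T}{(1+g_{kj}^T\xi)^2}.$$

Hence $\mathcal N(u^k+\delta\xi)$ extends smoothly to $\delta=0$, where it equals

$$T(\xi)=u^k+\theta^{-1}H(\xi)^{-1}V_k^{-1}e.$$

By (4.1), $\theta H(0)d^k=V_k^{-1}e$, so $T(0)=u^{k+1}$. Moreover,

$$T'(0)=2H(0)^{-1}\sum_j(g_{kj}^Td^k)\,g_{kj}g_{kj}^T$$

is nonsingular. By the implicit function theorem and compactness, $\mathcal N(u^k+\delta\xi)=\zeta$ has a continuous solution $\xi=\Xi_k(\zeta,\delta,\theta)$ for $(\zeta,\delta)$ near $(u^{k+1},0)$. This solution tends to zero, uniformly in $\theta$, as $(\zeta,\delta)\to(u^{k+1},0)$.

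Choose $\rho_0>0$ with $4\rho_0\|g_{kj}\|\le1$ for all $k$, $j$ and $\theta$. Put $\rho=\rho_0\delta$ and $\Phi_k=u^k+\delta\,\Xi_k$. Then (b) and (c) hold once $W$ is large enough. □

### 4.2. The linear program

Let $\theta\in[\theta_0,1)$ and $\sigma=1-\theta$. Let $\varepsilon>0$ be small, and let $K$ be an integer such that

$$\chi\equiv1/(\varepsilon^2\sigma^2K)\le\varepsilon^2. \tag{4.2}$$

In the rest of this section, constants implied by $O(\cdot)$ depend only on $\theta_0$.

The problem has a parameter $\zeta_0\in U_1$, which will determine where the first step lands. Put

$$g=\nabla\psi(u^0),\qquad H_0=\nabla^2\psi(u^0)+5gg^T,\qquad z=-\sigma g-\theta H_0(\zeta_0-u^0),$$

and define vectors $f_1,f_2$ by

$$f_1+f_2=g-\varepsilon e,\qquad f_1+\tfrac12f_2=\varepsilon z. \tag{4.3}$$

Then $f_1=-g+O(\varepsilon)$ and $f_2=2g+O(\varepsilon)$.

The affine set $Ax=b$ is parameterized by $(s,y)\in\mathbb R\times\mathbb R^{10}$, and we write $u=y/s$ when $s>0$. The $n=M+K+2$ components of $x$ are:

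1. the $M$ linear functions $\ell_i(0)s+a_i^Ty=s\,\ell_i(u)$;
2. $K$ copies of $s$;
3. the two functions $w_j=1+\dfrac{1-s}{j\varepsilon\sigma}+f_j^T(y-su^0)$, for $j=1,2$.

Let $x^0$ correspond to $(s,y)=(1,u^0)$, and take $c_i=1/x_i^0$. Then $c>0$, so the solution set is bounded, and $x^0=x^*(1)$. By (4.3),

$$c^Tx=\text{constant}+K's-\varepsilon e^T(y-su^0),\qquad K'=K+M-\frac3{2\varepsilon\sigma}. \tag{4.4}$$

The point $(s,y)=(0,0)$ is a vertex, because the $a_i$ span $\mathbb R^{10}$. There $w_j>0$, and the direction $(0,e)$ is feasible because $a_i\ge0$. By (4.4) this direction decreases the objective. Hence *the vertex is not optimal*.

### 4.3. Behavior of the iteration

**Lemma 4.2.** *Let $\varepsilon$ be sufficiently small, depending only on $\theta_0$. Let $k\ge0$, $\mu=\theta^{k+1}$ and $s=\theta^k(1+\sigma t)$. If $k=0$, let $t=0$ and $u=u^0$. If $k\ge1$, let $|t|\le\varepsilon$ and $u=\Phi_k(\zeta_k)$ with $\zeta_k\in U_{k+1}$. Then this point is strictly feasible, and a Newton step with exact linesearch leads to $(s^+,u^+)$, where*

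$$s^+=\theta^{k+1}(1+\sigma t^+),\qquad |t^+|\le\varepsilon,\qquad \|u^+-\zeta_k\|\le\rho.$$

*The pair $(t^+,u^+)$ is continuous in $(\zeta_0,\zeta_k,t)$. If $D^+$ is formed at the new point and $\eta$ at the old one, then*

$$\|D^+\eta-\mu e\|\le E\mu, \tag{4.5}$$

*where $E$ depends only on $\theta_0$ and $\varepsilon$.*

**Proof.** For $k=0$ we have $s/w_j=1$. For $k\ge1$ we have $1-s\ge\sigma/2$, so $w_j\ge1/(4\varepsilon)-O(1)$ and $0<s/w_j=O(\varepsilon)$. With Lemma 4.1(b), this gives strict feasibility.

*The direction.* Write the Newton direction as $p_s=\sigma rs$ and $p_y=s(\sigma ru+v)$, where $r$ is a scalar. The components of $h$ for the three groups of variables are

$$h_i=\sigma r+\frac{a_i^Tv}{\ell_i(u)},\qquad \sigma r,\qquad \hat h_j=\frac s{w_j}\Big(-\frac r{j\varepsilon}+f_j^T\big(\sigma r(u-u^0)+v\big)\Big).$$

Apply (2.3) to the variation $(s,y)$, and then to variations of $y$ alone:

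$$\frac s\mu\big(K'-\varepsilon e^T(u-u^0)\big)=K(1-\sigma r)+\sum_{i\le M}(1-h_i)+\sum_j(1-\hat h_j)\frac s{w_j}\Big(f_j^T(u-u^0)-\frac1{j\varepsilon\sigma}\Big), \tag{4.6}$$

$$\nabla^2\psi(u)\,v+(1-\sigma r)\nabla\psi(u)=\frac{\varepsilon s}\mu e+\sum_j(1-\hat h_j)\frac s{w_j}f_j. \tag{4.7}$$

Put $S=1+|r|+\|v\|$. Then $h_i=O(S)$ and $\hat h_j=O(S/\varepsilon)$. Also $s/\mu=(1+\sigma t)/\theta$ and $K'/K=1+O(\sigma\chi)$. Dividing (4.6) by $K\sigma$ gives

$$r=-(1+t)/\theta+O(\chi S). \tag{4.8}$$

If $k\ge1$, then $\hat h_j=O(S)$, and (4.7) becomes

$$\nabla^2\psi(u)\,v+(1-\sigma r)\nabla\psi(u)=O(\varepsilon S). \tag{4.9}$$

If $k=0$, then by (4.3) the sum in (4.7) equals $g-\varepsilon e+rz-\sum_jf_jf_j^Tv$. Hence

$$H_0v=r(\sigma g+z)+O(\varepsilon S)=-\theta rH_0(\zeta_0-u^0)+O(\varepsilon S). \tag{4.10}$$

By compactness, $\nabla^2\psi(u)$ and $H_0$ have uniformly bounded inverses. Thus (4.8)–(4.10) give $S=O(1)+O(\varepsilon S)$, so $S=O(1)$. It follows that $r\le-1/2$ and $1-\sigma r=1/\theta+O(\varepsilon)$. Since $\mathcal N(u)=\zeta_k$ when $k\ge1$, we obtain for every $k\ge0$

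$$u+v=\zeta_k+O(\varepsilon). \tag{4.11}$$

*The steplength.* Put $\tau=\alpha/(1+\alpha\sigma r)$, which increases with $\alpha$ and satisfies $\alpha\le\tau$. The step $\alpha$ changes $(s,u)$ to

$$\big(s/(1-\tau\sigma r),\ u+\tau v\big).$$

Suppose that $|\tau-1|\le\varepsilon$. By (4.11) and Lemma 4.1(b), the numbers $\ell_i(u+\tau v)$ are bounded away from zero, and hence so are the $1+\alpha h_i$. Also $\hat h_j>0$, because $r\le-1/2$. The step is therefore strictly feasible, and the derivative (2.4) equals

$$K\sigma^2r^2(\tau-1)+O(\varepsilon^{-2}).$$

This changes sign at $\tau=1+O(\chi)$, which lies in the range considered by (4.2). By strict convexity, the zero is the exact minimizer and depends continuously on the data.

Consequently $u^+=\zeta_k+O(\varepsilon)$. By (4.8),

$$s^+=\frac{\theta^k(1+\sigma t)}{1+\sigma(1+t)/\theta+O(\sigma\chi)}=\theta^{k+1}\big(1+O(\sigma\chi)\big).$$

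Thus $t^+=O(\varepsilon^2)$, and the stated bounds hold for small $\varepsilon$.

*The residual.* The components of $D^+\eta/\mu-e$ have the form $(1+\alpha h)(1-h)-1$. Each of the $K$ repeated components equals $\sigma r(\tau-1)/(1-\tau\sigma r)=O(\sigma\chi)$, and $K\sigma^2\chi^2\le1$. The other $M+2$ components are $O(\varepsilon^{-2})$. This proves (4.5). □

It remains to join the individual steps into one sequence.

**Theorem 4.1.** *For each $\theta_0\in(0,1)$ there is a constant $C$ with the following property. Let $\theta\in[\theta_0,1)$ and $(1-\theta)\sqrt n\ge C$. Then there is a problem (2.1), with real data, $n$ variables and a feasible region of dimension 11, on which the one-step method with exact linesearch, $x^0=x^*(1)$ and $\mu_k=\theta^{k+1}$ converges to a non-optimal vertex.*

**Proof.** Fix $\varepsilon$ as in Lemma 4.2, and put $C^2=\varepsilon^{-4}+M+2$. Then $K=n-M-2$ satisfies (4.2).

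Consider all sequences $(\zeta_k,t_{k+1})_{k\ge0}$ with $\zeta_k\in U_{k+1}$ and $|t_{k+1}|\le\varepsilon$. They form a convex set that is compact in the product topology. Each sequence specifies a linear program through $\zeta_0$. With $t_0=0$, it also specifies one point for each $k$ as in Lemma 4.2. Let $(t_k^+,u_k^+)$ be the result of the step from the $k$th point, and define

$$\zeta_k\mapsto\Phi_{k+1}(\zeta_{k+1})-(u_k^+-\zeta_k),\qquad t_{k+1}\mapsto t_k^+.$$

By Lemmas 4.1(c) and 4.2, this maps the set into itself. Each output coordinate depends continuously on finitely many input coordinates, so the Schauder–Tychonoff theorem gives a fixed point.

At a fixed point, $u_k^+=\Phi_{k+1}(\zeta_{k+1})$ and $t_k^+=t_{k+1}$ for all $k$. The specified points are therefore the iterates from $x^0$. Along them $s\to0$ and $u$ is bounded, so they converge to the vertex $(0,0)$. □

Since $\theta_0$ is arbitrary, no fixed factor $\theta<1$ is safe in all dimensions. Taking $\theta_0=1/2$ and $1-\theta=C/\sqrt n$ shows that the rate in Theorem 3.1(i) is best possible up to a constant, even if only central starting points are allowed.

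## 5. A small example

The data in Theorem 4.1 are finely tuned. For large reductions in $\mu$, no tuning is needed. Consider

$$\text{minimize } x_1+x_2+x_3+x_7\quad\text{subject to } x_i+x_{i+3}+2x_7=2\ \ (i=1,2,3),\quad x\ge0. \tag{5.1}$$

The feasible region is a pyramid over a cube. The optimal value is $0$, whereas the apex $e_7$ has value $1$.

In this section we replace (2.6) by the steplength criterion of Gill et al. (1986, Section 4.4). For a fixed $\beta\in[0,1)$, it accepts any strictly feasible step such that

$$|\phi'(\alpha)|\le\beta|\phi'(0)|,\qquad\text{where }\phi(\alpha)=F(x+\alpha p,\mu). \tag{5.2}$$

The case $\beta=0$ is an exact linesearch.

**Theorem 5.1.** *For each $\beta\in[0,1)$ and all sufficiently small $\theta>0$, there is a nonempty open set of pairs $(x^0,\mu_0)$, with $x^0$ strictly feasible for (5.1), that has the following property. If one Newton step satisfying (5.2) is taken for each $\mu_k=\theta^k\mu_0$, the iterates converge to $e_7$.*

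**Proof.** Let $z_1,z_2,z_3$ be the variables indexed by three consecutive terms of the cyclic sequence $(1,5,3,4,2,6)$. Put $s=1-x_7$. The other three variables are $\bar z_i=2s-z_i$, and the next triple in the cycle is $(z_2,z_3,\bar z_1)$. For each of the six triples, the objective has the form

$$1+\gamma_0s+\sum_i\gamma_iz_i,\qquad\gamma_0\in\{1,3\},\quad\gamma_i=\pm1.$$

Let $L=4/(1-\beta)$. Consider the nonempty open set of pairs $(x,\mu)$ such that $s<1/2$ and, for some triple,

$$\frac{\theta z_3}\mu\in\Big(\frac1L,L\Big),\quad\frac{\theta^2z_2}\mu\in\Big(\frac1{2L},2L\Big),\quad\frac{\theta^3z_1}\mu\in\Big(\frac1{3L},3L\Big),\quad\frac{\theta^4s}\mu\in\Big(\frac1{7L},2L\Big). \tag{5.3}$$

We show that this set is invariant. Constants in $O(\cdot)$ now depend only on $\beta$.

Let $\eta_i,\bar\eta_i,\eta_7$ be the dual estimates for $z_i,\bar z_i,x_7$. By (2.3),

$$\gamma_i=\eta_i-\bar\eta_i,\qquad \gamma_0=2\sum_i\bar\eta_i-\eta_7.$$

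Put $\vartheta=-\mu p_s$. Every component of the direction satisfies $\mu p_j=\mu x_j-x_j^2\eta_j$, so

$$\bar\eta_i=\frac{2\vartheta+2\mu s-\gamma_iz_i^2}{z_i^2+\bar z_i^2},\qquad\eta_7=\frac{\mu x_7-\vartheta}{x_7^2}.$$

Substitution in the equation for $\gamma_0$ gives $\vartheta=(\gamma_0+O(\theta))s^2/(3+s^2/x_7^2)$. Hence $s^2/5\le\vartheta\le2s^2$, all dual estimates are $O(1)$, and $\mu p_{z_i}=O(z_i^2)$.

Parameterize the step by the decrease $\tau$ in $s$. Then $dz_i/d\tau=O(z_i^2/s^2)$, so each $z_i$ changes by a factor $1+O(\theta)$ for $0\le\tau\le s$. The step $\tau=s$ is infeasible, since it makes $\bar z_i=-z_i$. On feasible steps, $\bar z_i=\bar z_1+z_1-z_i\ge z_1/2$ for $i=2,3$. Therefore

$$\frac{dF}{d\tau}=-\gamma_0+\frac{(2+O(\theta))\mu}{\bar z_1(\tau)}+O(\theta),$$

and at $\tau=0$ this equals $-\gamma_0+O(\theta)$. Condition (5.2) forces

$$\frac13-O(\theta)\le\frac{\bar z_1^+}\mu\le\frac2{1-\beta}+O(\theta).$$

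It follows that $s^+=(z_1^++\bar z_1^+)/2=(\frac12+O(\theta))z_1<s$. For small $\theta$, (5.3) now holds for $s^+$, the parameter $\theta\mu$ and the triple $(z_2^+,z_3^+,\bar z_1^+)$. The set is thus invariant, and $s\to0$ with $\mu$. □

The iterates spiral into the apex above a hexagon formed by six vertices of the cube. The only improving edge at the apex leads to one of the two vertices that the hexagon omits.

## 6. Control of the barrier parameter by residuals

The implementation of Gill et al. (1986, Sections 4.1 and 4.5) has two parameters in $(0,1)$, namely $\kappa=\text{RGFAC}$ and $\theta=\text{MUFAC}$. Each iteration first computes the residual $\|D\eta-\mu e\|$. Here $\eta$ comes from the preceding iteration, and is initially any vector $c-A^T\pi$.

If the residual is at most a target $T$, then $\mu$ is replaced by $\theta\mu$, and $T$ is reset to $\kappa$ times the recomputed residual. In either case a Newton step follows. Initially $T$ is $\kappa$ times the first residual. To discuss convergence, we omit the lower limit on $\mu$ and the stopping test.

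**Theorem 6.1.** (i) *If $\kappa(1-\theta)\sqrt n\le\theta/5$ and the steps satisfy (2.6), then $c^Tx^k\to f^*$ from every strictly feasible starting point.*

(ii) *For each $\theta_0\in(0,1)$ there is a constant $C'$ with the following property. If $\theta\ge\theta_0$ and $\kappa(1-\theta)\sqrt n\ge C'$, there is a problem with $n$ variables on which the algorithm, with exact linesearch and a central starting point, converges to a non-optimal vertex.*

**Proof.** Put $\sigma=1-\theta$.

(i) Suppose that $\mu$ is eventually constant. Then (2.6) gives $\lambda_k\to0$, and (2.5) gives $x^k\to x^*(\mu)$. By (2.2) the residual tends to zero, so any positive target is met. A zero target is set only when $x=x^*(\mu)$, in which case the next residual is also zero. This contradiction shows that $\mu_k\to0$. The algorithm is therefore a one-step method with $\sigma_k\in\{0,\sigma\}$.

If $\kappa>3\theta/4$, then $\sigma\sqrt n<4/15<0.3$, and Theorem 3.1 applies. Otherwise, let $\delta_i$ be the residual divided by $\mu$ just before the $i$th reduction. The rule gives

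$$\delta_{i+1}\le(\kappa/\theta)(\delta_i+\sigma\sqrt n)\le\tfrac34\delta_i+\tfrac15.$$

Hence $\limsup\delta_i\le4/5$. At these iterations $\lambda(x^k,\mu_{k-1})\le\delta_i$, so Lemma 2.1 applies.

(ii) Let $C'=\max\{C,2E\}$, and take the problem of Theorem 4.1. Start with $x^0$, $\mu=1$ and $\pi=0$. The first residual is zero, so $\mu$ is reduced at once.

Suppose that a reduction is made when the residual is at most $E\mu$. The new target is at least $\kappa(\sigma\sqrt n-E)\mu\ge E\mu$. By (4.5), the next residual is at most $E\theta\mu$, so another reduction follows. By induction $\mu$ is reduced at every iteration, and the iterates are those of Theorem 4.1. □

## 7. Future developments and conclusions

### 7.1. Open questions

The constant $C$ in Theorem 4.1 is large and has not been computed, so the sharp constant remains unknown. We have shown failure from an open set of starting points only for small $\theta$, and do not know whether this can occur for $\theta$ near one. The time needed to reach the central path in Theorem 3.1(ii) also deserves study. All our results concern the primal method.

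### 7.2. Conclusions

For strictly feasible problems with bounded solution sets, and with an exact linesearch:

- Reducing $\mu$ to zero by a fraction of at most $0.3/\sqrt n$ per Newton step is safe from every interior point.
- A fraction larger by a constant factor can lead from the central path to a non-optimal vertex. The factor $\sqrt n$ of short-step theory is thus needed for convergence itself, even when no neighborhood is imposed.
- The residual test relaxes the permissible fraction by a factor of order $1/\text{RGFAC}$, when MUFAC is bounded away from zero. No fixed pair (RGFAC, MUFAC) is safe in all dimensions.
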